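\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Point Identification of Dynamic Games\\ with Unknown Information Structure\\ Using Hidden Effort or Private Cost Shifters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I study dynamic games in which the analyst knows neither the information structure nor the process for the bounded additive payoff shocks, and play is any Nash equilibrium. Players choose efforts that the analyst records and that rivals see only through random outcomes. If efforts are interior and their cost is smooth and strictly convex, the sharp identified set under instrument restrictions is the solution set of explicit moment equalities. Linear payoff parameters are then point identified under a rank condition. The same holds in binary entry games if the analyst records a private, i.i.d.\ cost shifter with full support. In long panels, a closed-form estimator has the parametric rate when the squared discount factor is below an overlap constant. Above that constant it has a slower polynomial rate. In the effort model, with panels of logarithmic length, the exponent of that rate cannot be improved.
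\end{abstract}

\section{Introduction}

This paper gives conditions under which the payoffs of a dynamic game are point identified even though the analyst does not know who observes which shocks, or when. The starting point is \citet*{HIK}, henceforth HIK. Their Markov correlated equilibrium describes all Markov perfect play that can occur when players receive unknown signals about the current shocks. They maintain four restrictions: shocks and signals are drawn afresh in each period, the shock distribution is known up to parameters, strategies are Markov, and one equilibrium generates all the data. Even so, the parameters are typically only set identified, and checking one parameter value generally requires a non-convex program. HIK set persistent private information aside because it appears intractable and can only enlarge the set.

The obstacle is the continuation value. It contains the gains a player expects from acting on future shocks, and it reflects how rivals will react to what they see. Both depend on the information structure, and neither is observed.

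I show that both can be measured when the analyst records one variable that rivals cannot observe. In the main model this variable is \emph{effort}, such as investment in \citet{EP}. Effort determines the distribution of a public outcome, such as an innovation, and affects the other players only through that outcome. Shocks are additive and bounded, and the information about them is unrestricted. They may be persistent, correlated across players, and affected by past outcomes. Players may hold private signals about past, present and future shocks. Strategies may depend on the whole history, and markets may play different equilibria.

The main result is an inversion formula. Suppose efforts are interior and their cost is smooth and strictly convex. I construct a residual $R_{it}(\theta)$ from the data and the payoff parameter $\theta$ such that every equilibrium satisfies
\begin{equation}\label{eq:intro}
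\E[\varepsilon_{it}\mid h_{it}]=\E[R_{it}(\theta)\mid h_{it}].
\end{equation}
Here $\varepsilon_{it}$ is player $i$'s shock, and $h_{it}$ consists of the public history and her own efforts. Conversely, every $\theta$ is consistent with the data for some shocks, signals and equilibrium satisfying \eqref{eq:intro}. The formula therefore contains all that the model says about $\E[\varepsilon_{it}\mid h_{it}]$.

Two facts drive \eqref{eq:intro}. First, the marginal cost of the chosen effort reveals the rent that a player expects from her current decision, whatever information lies behind it. Second, given effort, the outcome is a randomized experiment with known probabilities. Reweighting by these probabilities reveals its effect on all later rents, including the effect that works through rivals' beliefs and reactions.

The formula has three consequences.
\begin{enumerate}
\item Given instruments for the shocks and payoffs linear in $\theta$, the sharp identified set solves linear equations. It is a point under a rank condition that can be checked in the data (Theorem \ref{thm:id}).
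\item Suppose the data are Markov, efforts are conditionally independent across players, and shocks have an unknown distribution with mean zero given the state. Then the standard private-information model and the unrestricted model have the \emph{same} identified set (Theorem \ref{thm:markov}).
\item Estimation is linear instrumental variables. Let $\delta$ be the discount factor, and let $\eta$ bound from below the probability that a reference outcome is repeated. With $M$ markets and a long panel, the rate is $M^{-1/2}$ if $\delta^2<\eta$ and $M^{-\log\delta/\log\eta}$ if $\delta^2>\eta$. The second exponent is optimal for panels of logarithmic length (Theorems \ref{thm:upper} and \ref{thm:lower}).
\end{enumerate}

The approach extends to the binary entry game that HIK estimate, provided the analyst records an i.i.d.\ cost shifter that has full support and is private to the firm. The dynamic game then reduces exactly to a static instrumental variables regression, whose dependent variable is computed from the data (Theorem \ref{thm:entry}).

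These results need more than the record of entry decisions that HIK use, so they do not narrow HIK's bounds for their own data. The privacy requirement also matters: if rivals can monitor effort, point identification can fail (Example \ref{ex:monitor}).

\subsubsection*{Related Literature}

Informationally robust identification builds on \citet{BM16}; see \citet{MR} for static games and HIK for dynamic games. \citet{MakrisRenou} characterize the outcomes of multi-stage games across information structures by obedience conditions on entire histories. \citet{BM13} observe that the mean action in a static quadratic game does not depend on the information structure.

The closest antecedent is \citet{BP}. They estimate dynamic games from first-order conditions for investment, replacing expected continuation values by realized discounted cash flows. I borrow that idea. Here, however, realized payoffs contain unobserved shocks that are correlated with choices in an unknown way. The new steps are to remove those shocks from the continuation value, to prove that the resulting equalities are sharp, and to extend them to discrete entry.

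Several other tools are borrowed. Writing a value as a sum of rents along a reference path follows \citet{HM} and \citet{AM}, and its convex-dual form appears in \citet*{CGS}. Sequential reweighting is standard in causal inference and reinforcement learning \citep*{RHB,PSS}. The analysis of truncated weights, with a matching lower bound, parallels \citet{HW}. Section \ref{sec:entry} uses the special regressor identities of \citet{Lewbel} and \citet*{LML}; \citet{LT} use excluded regressors in static games. The argument that past private shifters do not affect play resembles that of \citet*{BMM}.

Other treatments of persistent unobservables impose a hidden Markov structure \citep{HS}, combine Markov policies with instruments to obtain sets \citep{BC}, or study single agents facing market-level unobservables \citep*{KSS}. \citet{FP} handle persistent private information with a new equilibrium concept. \citet{AC} drop Markov strategies and obtain bounds. I am not aware of an earlier point identification result that allows structural shocks while leaving their dynamics, the information about them, and the equilibrium all unspecified.

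Section \ref{sec:theory} states the inversion. Section \ref{sec:id} derives the identified set, and Section \ref{sec:entry} treats entry games. Section \ref{sec:est} covers estimation and inference. Section \ref{sec:concl} concludes. Appendix \ref{sec:proofs} contains the proofs.

\section{Theory of Informationally Robust Inversion}\label{sec:theory}

\subsection{Setup}

Time is $t=1,2,\dots$, and a superscript denotes a history, as in $x^t=(x_1,\dots,x_t)$. A \emph{basic game} $G$ has players $i=1,\dots,I$, a finite set $\mathcal X$ of public states, and a discount factor $\delta\in(0,1)$. Player $i$ has a finite set of public outcomes $\mathcal A_i=\{0,1,\dots,K_i\}$. An \emph{effort} is a distribution on $\mathcal A_i$, written as a vector $p=(p(1),\dots,p(K_i))$ with $p(0)=1-\sum_{k\ge1}p(k)$. The feasible efforts form a Borel set $\cP_i\subset\R^{K_i}$, which may be finite. Player $i$'s flow payoff is
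\begin{equation}\label{eq:flow}
u_i(a_t,x_t)+\varepsilon_{it}(a_{it})-c_i(p_{it},x_t),
\end{equation}
where $a_t$ is the outcome profile and the cost $c_i$ is bounded and Borel. The shock is a vector $\varepsilon_{it}\in\R^{K_i}$. As in HIK's entry models, outcome $0$ carries no shock: $\varepsilon_{it}(0)=0$.

An \emph{environment} specifies how states, shocks and signals are generated. It consists of standard Borel spaces for the signals $\tau_t=(\tau_{0t},\tau_{1t},\dots,\tau_{It})$ and arbitrary probability kernels
\begin{equation}\label{eq:env}
(x_t,\varepsilon_t,\tau_t)\sim\psi_t(\,\cdot\mid x^{t-1},\varepsilon^{t-1},\tau^{t-1},a^{t-1}).
\end{equation}
The shocks are bounded by a constant, which may depend on the environment. Nobody observes $\tau_{0t}$.

In period $t$, nature draws \eqref{eq:env}. Each player then chooses $p_{it}\in\cP_i$ as a Borel function of $(x^t,a^{t-1},\tau_i^t)$. Finally, the outcomes $a_{it}$ are drawn from the distributions $p_{it}$, independently given everything that came before. Players maximize the expected discounted sum of \eqref{eq:flow}, and \emph{equilibrium} means Nash equilibrium.

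This definition covers a wide range of cases. Mixed strategies are obtained by putting randomization devices into the signals. A signal may reveal future shocks, since later kernels can copy the shocks from it. The first signals may summarize play before the sample begins, or announce which of several equilibria the market will play.

The substantive restriction is that efforts do not appear in \eqref{eq:env}. Rivals may know everything that player $i$ knows, and so infer her equilibrium effort exactly. But a change in her effort reaches them only through her outcome.

\begin{example}[Quality ladder]\label{ex:ladder}
In \citet{PM}, $x_t$ lists the firms' qualities and $u_i$ is product market profit. The outcome $a_{it}\in\{0,1\}$ records whether firm $i$'s investment succeeds, and $c_i(p,x)$ is the cost of achieving success probability $p$. If success depends only on the investment and the state, an analyst who observes both can recover $p_{it}$ by regression. An environment adds unobserved returns to success, which may be persistent, and arbitrary intelligence about them.
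\end{example}

\subsection{Marginal Costs and Rents}

The data identify the law $P$ of the process $(x_t,p_t,a_t)_{t\ge1}$.

\begin{assumption}[Data]\label{as:data}
Under $P$, the outcomes $a_{1t},\dots,a_{It}$ are independent with distributions $p_{it}\in\cP_i$ given $(x^t,p^t,a^{t-1})$. There is $\underline p>0$ such that $p_{it}(k)\ge\underline p$ almost surely for all $i$, $t$ and $k\in\mathcal A_i$.
\end{assumption}

Let $h_{it}=(x^t,a^{t-1},p_i^t)$. This is the part of the data that player $i$ is sure to know. Define
\[
\partial c_i(p,x)=\{\kappa\in\R^{K_i}: c_i(q,x)\ge c_i(p,x)+\kappa\cdot(q-p)\text{ for all }q\in\cP_i\}.
\]

\begin{definition}
A \emph{marginal cost process} is a uniformly bounded family of Borel functions $\kappa_{it}=\kappa_{it}(h_{it})$ such that $\kappa_{it}\in\partial c_i(p_{it},x_t)$ almost surely.
\end{definition}

Given such a process, write $u_{it}=u_i(a_t,x_t)$ and define rents and weights by
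\[
\rho_{it}=\kappa_{it}\cdot p_{it}-c_i(p_{it},x_t),\qquad W_{it}(k)=\frac{\one\{a_{it}=k\}}{p_{it}(k)}.
\]
The rent is the producer surplus of a player who supplies $p_{it}$ at prices $\kappa_{it}$. Next define
\begin{align}
Y_{it}&=\sum_{s=t}^\infty\delta^{s-t}\Big(\prod_{r=t}^{s-1}W_{ir}(0)\Big)\big(\rho_{is}+W_{is}(0)u_{is}\big),\label{eq:Y}\\
R_{it}(k)&=\kappa_{it}(k)-\big(W_{it}(k)-W_{it}(0)\big)\big(u_{it}+\delta Y_{i,t+1}\big),\qquad k=1,\dots,K_i.\label{eq:R}
\end{align}
The variable $Y_{it}$ adds up rents and profits along the path on which player $i$'s outcome is always $0$. Neither $Y_{it}$ nor $R_{it}$ involves shocks, signals or transition probabilities for the state. The following lemma shows that the series converges.

\begin{lemma}[Reference path representation]\label{lem:path}
Let $(\cF_t)$ be a filtration. Let $L_t\ge0$ be $\cF_{t+1}$-measurable with $\E[L_t\mid\cF_t]=1$, and suppose $\E[|y_t|\mid\cF_t]\le C$ for all $t$. Then $Y_t=\sum_{s\ge t}\delta^{s-t}(\prod_{r=t}^{s-1}L_r)y_s$ converges almost surely and in $L^1$, and $\E[|Y_t|\mid\cF_t]\le C/(1-\delta)$. Moreover, $V_t=\E[Y_t\mid\cF_t]$ is the unique uniformly bounded solution of
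\[
V_t=\E[y_t+\delta L_tV_{t+1}\mid\cF_t],\qquad t\ge1.
\]
\end{lemma}

\subsection{Informational Robustness}

\begin{theorem}[Informationally robust inversion]\label{thm:inv}
Fix a basic game $G$ and a law $P$ satisfying Assumption \ref{as:data}.
\begin{enumerate}
\item[(a)] If an equilibrium of some environment generates $P$, then there is a marginal cost process such that
\begin{equation}\label{eq:inv}
\E[\varepsilon_{it}\mid h_{it}]=\E[R_{it}\mid h_{it}]\quad\text{for all }i,t.
\end{equation}
Player $i$'s expected discounted payoff from period $t$ on, given $h_{it}$, is $\E[Y_{it}\mid h_{it}]$.
\item[(b)] For every marginal cost process, there are an environment and an equilibrium that generate $P$ and have $\varepsilon_{it}=\E[R_{it}\mid h_{it}]$ for all $i,t$. In this environment each player observes her own shock.
\end{enumerate}
\end{theorem}

For player $i$, part (a) uses only that she best responds. Her rivals need not be rational. The equilibrium in part (b) deters all deviations, including those that last many periods. It uses no off-path threats, because every outcome has positive probability.

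\section{Informationally Robust Identification}\label{sec:id}

\subsection{Setup}

\begin{assumption}[Linear payoffs]\label{as:lin}
The discount factor is known. The functions $u_i^\theta$ and $c_i^\theta$ are known and affine in $\theta\in\Theta$, where $\Theta\subset\R^d$ is convex with nonempty interior.
\end{assumption}

The part of the payoff that does not depend on $\theta$ fixes the scale. By Theorem \ref{thm:inv}(b), some restriction on the shocks is needed. An \emph{instrument} is an array $Z=(Z_{it})$ of bounded Borel functions $Z_{it}(h_{it})\in\R^{K_i}$, only finitely many of which are nonzero. The analyst chooses a family $\cZ$ of instruments and assumes
\begin{equation}\label{eq:iv}
\E\Big[\sum_{i,t}Z_{it}\cdot\varepsilon_{it}\Big]=0\quad\text{for all }Z\in\cZ.
\end{equation}
The following are leading cases.
\begin{itemize}
\item \emph{Unpredictable shocks.} If shocks have mean zero given the past and the current state, any bounded function of $(x^t,a^{t-1},p_i^{t-1})$ is a valid $Z_{it}$. HIK's model with a mean-zero prior is of this kind.
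\item \emph{Fixed effects.} If $\varepsilon_{it}$ is a fixed effect plus an unpredictable term, the same functions are valid for $\varepsilon_{i,t+1}-\varepsilon_{it}$.
\item \emph{Arbitrary persistence.} If shocks have mean zero given some components of the state, functions of those components are valid. If the whole shock path is drawn before play begins, a player's own past luck $\one\{a_{is}=k\}-p_{is}(k)$, $s<t$, is also valid, as is its product with any bounded function of $h_{is}$.
\end{itemize}
A rival's effort is not in $h_{it}$ and cannot be used in $Z_{it}$, since it may predict player $i$'s forecast errors.

\begin{definition}[Identified set]
$\Theta_I$ is the set of $\theta\in\Theta$ for which some environment and some equilibrium of $G^\theta$ generate $P$ and satisfy \eqref{eq:iv}.
\end{definition}

\subsection{Informationally Robust Identified Set}

\begin{assumption}[Smooth interior effort]\label{as:smooth}
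Each $\cP_i$ is convex. Each $c_i^\theta(\cdot,x)$ is strictly convex, and continuously differentiable on the interior of $\cP_i$. Almost surely, all of player $i$'s efforts lie in a fixed compact subset of that interior.
\end{assumption}

Under Assumption \ref{as:smooth}, the only marginal cost process is $\kappa_{it}=\nabla_pc_i^\theta(p_{it},x_t)$. The residual is then a known affine function $R_{it}(\theta)$. Write $g_Z(\theta)=\sum_{i,t}Z_{it}\cdot R_{it}(\theta)$.

\begin{theorem}[Sharp identified set]\label{thm:id}
Suppose Assumptions \ref{as:data} and \ref{as:lin} hold.
\begin{enumerate}
\item[(a)] $\theta\in\Theta_I$ if and only if some marginal cost process for $G^\theta$ satisfies $\E[\sum_{i,t}Z_{it}\cdot R_{it}]=0$ for all $Z\in\cZ$. The set $\Theta_I$ is convex. It does not change if players are required to observe their own shocks.
\item[(b)] If Assumption \ref{as:smooth} also holds, then
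\begin{equation}\label{eq:set}
\Theta_I=\{\theta\in\Theta:\E[g_Z(\theta)]=0\text{ for all }Z\in\cZ\}.
\end{equation}
If $\theta_0\in\Theta_I$ is interior to $\Theta$, then $\Theta_I=\{\theta_0\}$ if and only if
\begin{equation}\label{eq:rank}
\text{the vectors }\E[\nabla_\theta g_Z],\ Z\in\cZ,\text{ span }\R^d.
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{eq:rank} depends only on the distribution of the data. It takes a familiar form when the cost is known and outcome $0$ pays zero. In that case
\[
D_{it}(k)=\kappa_{it}(k)-\delta\big(W_{it}(k)-W_{it}(0)\big)Y_{i,t+1}
\]
does not depend on $\theta$, and \eqref{eq:inv} becomes
\[
\E\big[D_{it}(k)-u_i^\theta(k,a_{-i,t},x_t)-\varepsilon_{it}(k)\mid h_{it}\big]=0.
\]
Thus $D_{it}(k)$ serves as an observation of flow profit, and \eqref{eq:rank} is the usual relevance condition for a static regression.

\subsection{Relationship to Markov Correlated Equilibrium}

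Call $P$ \emph{Markov} if every state has positive probability in period 1, $p_t$ has a law $\phi(\cdot\mid x_t)$ given $(x^t,p^{t-1},a^{t-1})$, and $x_{t+1}$ has a law $f(\cdot\mid a_t,x_t)$ given $(x^t,p^t,a^t)$. This restricts only the observables. For $V_i\in\R^{\mathcal X}$, let
\[
v_i^\theta(a,x)=u_i^\theta(a,x)+\delta\sum_{x'}f(x'\mid a,x)V_i(x').
\]

\begin{theorem}[Equivalence of identified sets]\label{thm:markov}
Suppose Assumptions \ref{as:data}--\ref{as:smooth} hold and $P$ is Markov. For each $\theta\in\Theta$, the following are equivalent.
\begin{enumerate}
\item[(a)] $P$ is generated by an equilibrium of $G^\theta$ in some environment with $\E[\varepsilon_{it}\mid x_t]=0$ for all $i,t$.
\item[(b)] $P$ is generated by a Markov perfect equilibrium of $G^\theta$ in a stationary environment of the following kind. The state follows $f$. Given $x_t$, the pair $(\varepsilon_t,\tau_t)$ is independent of the past and $\varepsilon_t$ has mean zero. Each player observes at least her own shock.
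\item[(c)] There are vectors $V_i$ such that, for all $i$, $x$ and $k\ge1$,
\begin{align}
V_i(x)&=\E\big[\rho_{it}+v_i^\theta(0,a_{-i,t},x)\mid x_t=x\big],\label{eq:m1}\\
\E[\kappa_{it}(k)\mid x_t=x]&=\E\big[v_i^\theta(k,a_{-i,t},x)-v_i^\theta(0,a_{-i,t},x)\mid x_t=x\big].\label{eq:m2}
\end{align}
\end{enumerate}
If efforts are independent across players given the state, one may require in (b) that the shocks are too, and that $\tau_{it}=\varepsilon_{it}$.
\end{theorem}

Statement (b) is the continuous-effort version of HIK's model, with an unknown shock distribution that may depend on the state. The last sentence gives the standard private-information model, as in \citet*{BBL}, again with an unknown shock distribution. Whatever these models identify is therefore identified without their assumptions on information and equilibrium. Equations \eqref{eq:m1}--\eqref{eq:m2} are a finite linear system in $(\theta,V)$.

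When the sets $\cP_i$ are finite and the state follows $f$, the game whose actions are the efforts belongs to HIK's class. Every Markov perfect equilibrium under any of their information structures is an equilibrium of an environment. Their Theorem 3 says that the Markov correlated equilibrium identified set is the union of the corresponding Markov perfect identified sets. That set is thus contained in $\Theta_I$ whenever their prior implies \eqref{eq:iv}, and the next bound applies to it.

\begin{corollary}[Finite effort sets]\label{cor:grid}
Suppose Assumptions \ref{as:data} and \ref{as:lin} hold and costs do not depend on $\theta$. Suppose each $\partial c_i(p_{it},x_t)$ almost surely has diameter at most $\omega$ in the maximum norm. Let $Z^1,\dots,Z^d\in\cZ$ be such that the Jacobian $J$ of $\theta\mapsto(\E\sum_{i,t}Z^\ell_{it}\cdot R_{it})_{\ell\le d}$, which does not depend on $\kappa$, is nonsingular. Then for all $\theta,\theta'\in\Theta_I$,
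\[
\|\theta-\theta'\|_\infty\le\omega\,\frac{1+\delta}{1-\delta}\,\|J^{-1}\|_\infty\max_\ell\E\sum_{i,t}\|Z^\ell_{it}\|_1.
\]
\end{corollary}

For example, let effort be scalar and lie on a grid whose endpoints are not chosen, and let $0\le c_i''\le C$. Then one can take $\omega$ to be $C$ times the mesh of the grid. For a given $J$, the width of the identified set is controlled by the coarseness of the action set.

\subsection{The Role of Hidden Effort}

\begin{example}[Monitored effort]\label{ex:monitor}
There are two firms, one state, binary outcomes and no shocks. Let $u_i=a_i(\theta-a_j)$ and $c_i(p)=p^2/2$ on $[0,1]$. Suppose both efforts always equal $1/4$. With hidden effort and the restriction $\E[\varepsilon_{it}]=0$, Theorem \ref{thm:id} gives $\Theta_I=\{1/2\}$.

Now let the firms observe past efforts, and let $\theta=1/2+z$ with $0\le z<1$. The observed play pays $1/32+z/4$ per period. A one-period deviation gains at most $z^2/2$. The static equilibrium with efforts $\theta/2$ pays $1/32+z/8+z^2/8$. Reversion to it sustains the observed play if $(1-\delta)z^2/2\le\delta(z-z^2)/8$. Hence every $\theta\in[1/2,\ 1/2+\delta/(4-3\delta)]$ is consistent with the data.
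\end{example}

\section{Entry Games}\label{sec:entry}

In an entry game, firms choose the public outcome $a_{it}\in\{0,1\}$ directly. The role of hidden effort is then played by a private cost shifter $\nu_{it}$ that the analyst records, such as a confidential one-period subsidy offer or supplier quote. The flow payoff is
\begin{equation}\label{eq:entry}
a_{it}\big(u_i^\theta(1,a_{-i,t},x_t)+\varepsilon_{it}-\nu_{it}\big).
\end{equation}
Environments are as in \eqref{eq:env}. Firm $i$ chooses $a_{it}$ as a Borel function of $(x^t,a^{t-1},\tau_i^t,\nu_i^t)$.

\begin{assumption}[Private cost shifter]\label{as:shifter}
The shifters $\nu_{it}$ are drawn after $(x_t,\varepsilon_t,\tau_t)$, independently of one another and of all earlier variables. Their distribution $F$ has a finite mean and a continuous, strictly positive density $F'$ on $\R$. Rivals do not observe $\nu_{it}$, and it does not enter \eqref{eq:env}. The data identify the law of $(x_t,\nu_t,a_t)_{t\ge1}$.
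\end{assumption}

In this section $h_{it}=(x^t,a^{t-1},\nu_i^{t-1})$. Instruments and $\Theta_I$ are defined as before.

Call $\underline b_i,\overline b_i:\mathcal X\to\R$ \emph{forcing bounds} if, almost surely and for all $t$, firm $i$ is active when $\nu_{it}<\underline b_i(x_t)$ and inactive when $\nu_{it}>\overline b_i(x_t)$. This is a property of the data. Given forcing bounds, define
\begin{gather*}
W_{it}(1)=\frac{\one\{\nu_{it}<\underline b_i(x_t)\}}{F(\underline b_i(x_t))},\qquad
W_{it}(0)=\frac{\one\{\nu_{it}>\overline b_i(x_t)\}}{1-F(\overline b_i(x_t))},\\
\kappa_{it}=\frac{a_{it}-\one\{\nu_{it}<0\}}{F'(\nu_{it})},\qquad
Y_{it}=\sum_{s=t}^\infty\delta^{s-t}\Big(\prod_{r=t}^{s-1}W_{ir}(0)\Big)F(\nu_{is})\kappa_{is},\\
D_{it}=\kappa_{it}-\delta\big(W_{it}(1)-W_{it}(0)\big)Y_{i,t+1}.
\end{gather*}
None of these depends on $\theta$. Let $R_{it}(\theta)=D_{it}-u_i^\theta(1,a_{-i,t},x_t)$, and define $g_Z$ as before.

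\begin{theorem}[Entry games reduce to a static regression]\label{thm:entry}
Suppose Assumptions \ref{as:lin} and \ref{as:shifter} hold, and the data are generated by an equilibrium of the game \eqref{eq:entry} with parameter $\theta_0$ in some environment. Then forcing bounds exist. For any forcing bounds,
\begin{equation}\label{eq:reg}
\E\big[D_{it}-u_i^{\theta_0}(1,a_{-i,t},x_t)-\varepsilon_{it}\mid h_{it}\big]=0.
\end{equation}
The identified set is given by \eqref{eq:set}. If the true shocks satisfy \eqref{eq:iv} and $\theta_0$ is interior to $\Theta$, then $\Theta_I=\{\theta_0\}$ if and only if \eqref{eq:rank} holds.
\end{theorem}

Consider HIK's profit function for Starbucks and Dunkin'. The theorem says to regress $D_{it}$ on market characteristics, the firm's own excluded variable, the entrant indicator $1-a_{i,t-1}$, and the rival's action $a_{jt}$. With unpredictable shocks, the rival's incumbency is a valid instrument for $a_{jt}$. Suppose instead that shocks are arbitrarily persistent, have mean zero given the exogenous covariates, and are independent of the shifters. Then the rival's excluded variable and $F(\nu_{i,t-1})-1/2$ are valid instruments for the two endogenous regressors. In both cases relevance is an empirical matter. \citet{LL} show that competitive effects can be weakly identified even in the standard model.

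HIK argue that public excluded variables with large support give point identification in their Markov model when firms know their own shocks. Theorem \ref{thm:entry} requires the variable to be private and transitory. In return, firms need not know their own shocks, and none of the four restrictions listed in the introduction is needed.

\section{Estimation and Inference}\label{sec:est}

Consider the setting of Theorem \ref{thm:id}(b) or of Theorem \ref{thm:entry}, with a true parameter $\theta_0\in\Theta_I$. The analyst observes $M$ i.i.d.\ markets for at least $T$ periods.

Under \eqref{eq:rank}, choose $Z^1,\dots,Z^d\in\cZ$ such that $g=(g_{Z^1},\dots,g_{Z^d})^\top$ has a nonsingular expected Jacobian $J$. Take $T$ at least as large as the last date at which these instruments are nonzero. Let $g^{(T)}$ be obtained from $g$ by deleting the terms with $s>T$ from every series $Y_{it}$. The estimator $\hat\theta$ sets the sample mean of $g^{(T)}(\theta)$ to zero. This is a system of $d$ linear equations. It requires no value function, equilibrium computation or grid search.

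\begin{assumption}[Overlap]\label{as:overlap}
For some $\eta\in(0,1)$, $W_{it}(0)\le1/\eta$ almost surely on the event $\{a_{i,t-1}=0\}$, for all $i$ and $t\ge2$.
\end{assumption}

In the effort model, this says that outcome $0$ is repeated with probability at least $\eta$. Let $\alpha=\log\delta/\log\eta$.

\begin{theorem}[Rates of convergence]\label{thm:upper}
In the setting above, suppose Assumption \ref{as:overlap} holds and $M\to\infty$.
\begin{enumerate}
\item[(a)] If $\delta^2<\eta$ and $\sqrt M\delta^T\to0$, then
\[
\sqrt M(\hat\theta-\theta_0)\Rightarrow N\big(0,\ J^{-1}\Omega(J^{-1})^\top\big),\qquad\Omega=\mathrm{Var}\,g(\theta_0).
\]
The sample analogs of $J$ and $\Omega$ are consistent.
\item[(b)] If $\delta^2>\eta$ and $T=\lceil\log M/\log(1/\eta)\rceil$, then $\hat\theta-\theta_0=O_P(M^{-\alpha})$.
\end{enumerate}
\end{theorem}

Part (a) justifies ordinary Wald intervals with market-level clustering. In Example \ref{ex:ladder} with $\delta=0.9$, the condition $\delta^2<\eta$ holds if a firm that has just failed never chooses a success probability above $0.18$.

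The next result shows that neither the long panel nor the slower rate can be avoided, even with one player.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\delta,\eta\in(0,1)$ and let $\bar p=1-\eta$. Consider one player, one state and binary outcomes, with $u^\theta=\theta a$, $\Theta=\R$, $c(p)=p^2/2$ on $[0,1]$, and the restrictions $\E[\varepsilon_t]=0$ for all $t$. There is $C_0>0$, depending only on $\delta$ and $\eta$, with the following property. For all $M,T$ and every estimator $\tilde\theta$ based on $M$ markets and $T$ periods, there are a parameter $\theta$, an environment and an equilibrium that satisfy the restrictions, have all efforts in $[\bar p/4,\bar p]$, and give
\[
\Pr\Big(|\tilde\theta-\theta|\ge C_0\max\{\delta^T,(MT)^{-\alpha}\}\Big)\ge\frac14.
\]
\end{theorem}

These models satisfy Assumptions \ref{as:data}--\ref{as:smooth} and \ref{as:overlap} with common constants, and $J=-1$ for a constant instrument. The bound in Theorem \ref{thm:upper}(b) is uniform over them. Hence, when $\delta^2>\eta$ and $T$ is of order $\log M$, no estimator improves on the exponent $\alpha$.

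\section{Conclusion}\label{sec:concl}

Unknown information need not lead to partial identification in dynamic games. With smooth interior hidden effort, or with a private transitory cost shifter of full support, the unobserved continuation value can be replaced by an observable weighted sum of rents. What remains is an instrumental variables problem. The cost of robustness is statistical: the analyst needs a long panel, and the rate may be slow when players are patient relative to the overlap in the data.

Two questions remain open. First, Assumption \ref{as:data} excludes efforts that give some outcome probability zero, and zero investment is common in practice. Second, the results identify payoffs but not the information structure. Counterfactuals that change the equilibrium still call for bounds such as HIK's, which can now be computed at an identified parameter value.

\appendix
\section{Proofs}\label{sec:proofs}

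The player index is dropped where possible, and $\cH_t=\sigma(h_{it})$. In the effort model, $W_t(k)$ is $\cH_{t+1}$-measurable. It has conditional mean one given all variables drawn before the period-$t$ outcomes together with $a_{-i,t}$. Also, $\sum_{k\ge0}p_t(k)W_t(k)=1$.

\subsection{Proof of Lemma \ref{lem:path}}
\begin{proof}
Conditioning successively on $\cF_s,\cF_{s-1},\dots,\cF_t$ gives
\[
\E\Big[\Big(\prod_{r=t}^{s-1}L_r\Big)|y_s|\ \Big|\ \cF_t\Big]\le C.
\]
This proves convergence and the bound. Since $Y_t=y_t+\delta L_tY_{t+1}$ and $L_t$ is $\cF_{t+1}$-measurable, $\E[Y_t\mid\cF_t]$ solves the recursion. The difference $\Delta$ of two bounded solutions satisfies $\Delta_t=\delta\E[L_t\Delta_{t+1}\mid\cF_t]$. Hence $\sup_t\|\Delta_t\|_\infty\le\delta\sup_t\|\Delta_t\|_\infty$, and $\Delta=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:inv}}
\begin{proof}
(a) Let $U_t$ be player $i$'s realized discounted payoff from period $t$ on. It is uniformly bounded. Put $V_t=\E[U_t\mid\cH_t]$ and $m_t(k)=\E[\varepsilon_t(k)\mid\cH_t]$, so that $m_t(0)=0$. Define the uniformly bounded variables
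\[
Q_t(k)=\E\big[W_t(k)\big(u_t+\varepsilon_t(a_{it})+\delta U_{t+1}\big)\mid\cH_t\big].
\]
The properties of the weights give
\begin{align}
Q_t(k)&=m_t(k)+\E\big[W_t(k)(u_t+\delta V_{t+1})\mid\cH_t\big],\label{eq:Q}\\
V_t&=\sum_{k\ge0}p_t(k)Q_t(k)-c(p_t,x_t).\label{eq:V}
\end{align}

Fix $t$, an effort $q\in\cP_i$ and an event $B\in\cH_t$. The player's equilibrium efforts are functions of her information, so she knows whether $B$ has occurred. Consider the deviation that chooses $q$ in period $t$ on $B$, and otherwise uses the equilibrium functions of $(x^s,a^{s-1},\tau_i^s)$ at every date $s$.

Efforts enter neither \eqref{eq:env} nor anyone's strategy. The deviation therefore changes only one kernel in the law of $(x,\varepsilon,\tau,a)$, namely that of $a_{it}$. Relative to the equilibrium law, the new law has density $\sum_{k\ge0}q(k)W_t(k)$ on $B$ and $1$ off $B$. Expected payoffs before $t$ are unchanged. Payoffs after $t$ are the same functions of $(x,\varepsilon,\tau,a)$ as before. The gain from the deviation is thus
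\[
\delta^{t-1}\E\Big[\one_B\Big(\sum_{k\ge0}\big(q(k)-p_t(k)\big)Q_t(k)-c(q,x_t)+c(p_t,x_t)\Big)\Big],
\]
and this is at most zero.

Set $\kappa_t(k)=Q_t(k)-Q_t(0)$. Since $B$ is arbitrary, for each $q$ we have
\[
c(q,x_t)\ge c(p_t,x_t)+\kappa_t\cdot(q-p_t)\quad\text{almost surely}.
\]
For each of the finitely many states $x$, the graph of $c(\cdot,x)$ has a countable dense subset. Off one null set, the inequality holds at all points of these subsets, and hence at all $q$. So $\kappa$ is a marginal cost process.

Equation \eqref{eq:V} now reads $V_t=\rho_t+Q_t(0)$. By \eqref{eq:Q},
\[
V_t=\E\big[\rho_t+W_t(0)u_t+\delta W_t(0)V_{t+1}\mid\cH_t\big].
\]
Lemma \ref{lem:path} gives $V_t=\E[Y_t\mid\cH_t]$. Substituting in \eqref{eq:Q},
\[
\kappa_t(k)=m_t(k)+\E\big[(W_t(k)-W_t(0))(u_t+\delta Y_{t+1})\mid\cH_t\big],
\]
which is \eqref{eq:inv}.

(b) By Lemma \ref{lem:path}, the expectations $\E[R_{it}\mid h_{it}]$ have Borel versions $m_{it}(h_{it})$ that are uniformly bounded everywhere. Let the signals be recommended efforts. Draw $(x_t,\tau_t)$ from a regular conditional law, under $P$, of $(x_t,p_t)$ given $(x^{t-1},p^{t-1},a^{t-1})$, evaluated at $p^{t-1}=\tau^{t-1}$. Choose the versions so that each $\tau_{it}$ always lies in $\cP_i$ and gives every outcome probability at least $\underline p$. Set $\varepsilon_{it}=m_{it}(x^t,a^{t-1},\tau_i^t)$.

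This is an environment in which each player observes her own shock. The obedient profile $p_{it}=\tau_{it}$ generates $P$. It remains to show that obedience is optimal. All expectations below are under the obedient law, under which $\cH_t$ is exactly player $i$'s information.

Let $V_t=\E[Y_t\mid\cH_t]$, and define $Q_t$ by \eqref{eq:Q} with $m_t(0)=0$. The definition of $m_t$ gives $Q_t(k)-Q_t(0)=\kappa_t(k)$. Lemma \ref{lem:path} gives $V_t=\rho_t+Q_t(0)$. Any strategy is a sequence of $\cH_t$-measurable efforts $q_t$. Since $\kappa_t\in\partial c(p_t,x_t)$,
\begin{equation}\label{eq:opt}
\sum_{k\ge0}q_t(k)Q_t(k)-c(q_t,x_t)=Q_t(0)+\kappa_t\cdot q_t-c(q_t,x_t)\le V_t,
\end{equation}
with equality if $q_t=p_t$.

Let $\Lambda_0=1$ and $\Lambda_t=\Lambda_{t-1}\sum_{k\ge0}q_t(k)W_t(k)$. Then $\Lambda_t$ is the density of the law of $(x^t,\varepsilon^t,\tau^t,a^t)$ under the strategy $q$, relative to the obedient law. The expected flow payoff of $q$ in period $t$ is therefore
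\[
\Pi_t=\E\big[\Lambda_t\big(u_t+m_t(a_{it})-c(q_t,x_t)\big)\big].
\]
Since $\Lambda_{t-1}$ is $\cH_t$-measurable, \eqref{eq:Q} and \eqref{eq:opt} give
\[
\Pi_t+\delta\E[\Lambda_tV_{t+1}]\le\E[\Lambda_{t-1}V_t].
\]
Multiply by $\delta^{t-1}$ and sum. Because $V$ is bounded and $\E\Lambda_t=1$, we obtain $\sum_t\delta^{t-1}\Pi_t\le\E V_1$. Equality holds under obedience.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}
\begin{proof}
(a) Each $Z_{it}$ is a bounded function of $h_{it}$, so \eqref{eq:inv} implies $\E\sum Z_{it}\cdot\varepsilon_{it}=\E\sum Z_{it}\cdot R_{it}$. The two parts of Theorem \ref{thm:inv} give the two directions of the equivalence, and part (b) of that theorem gives the claim about own shocks. The inequalities defining $\kappa_{it}\in\partial c_i^\theta(p_{it},x_t)$ are jointly affine in $(\theta,\kappa)$, and so is $R_{it}$. The feasible pairs $(\theta,\kappa)$ thus form a convex set, and $\Theta_I$ is its projection.

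(b) At an interior point, the only subgradient of a differentiable convex function is its gradient. The gradient is bounded on the compact set of observed efforts. So there is exactly one marginal cost process, and \eqref{eq:set} follows from (a). The solutions of the equations in \eqref{eq:set} are the points $\theta_0+\zeta$ with $\zeta$ orthogonal to every $\E[\nabla_\theta g_Z]$. Since $\theta_0$ is interior, $\Theta$ contains a second solution exactly when \eqref{eq:rank} fails.
\end{proof}

\subsection{Proof of Theorem \ref{thm:markov}}
\begin{proof}
Equation \eqref{eq:m1} is a fixed-point equation for a $\delta$-contraction, so it has a unique solution $V_i$. Let $\cF_t=\sigma(x^t,p^{t-1},a^{t-1})$. Because $P$ is Markov, $V_i(x_t)$ solves the recursion in Lemma \ref{lem:path} for this filtration, with $L_t=W_{it}(0)$ and $y_t=\rho_{it}+W_{it}(0)u_{it}$. Hence $\E[Y_{it}\mid\cF_t]=V_i(x_t)$. It follows that
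\[
\E[R_{it}(k)\mid\cF_t,p_{it}]=\kappa_{it}(k)-\E\big[v_i^\theta(k,a_{-i,t},x_t)-v_i^\theta(0,a_{-i,t},x_t)\mid x_t,p_{it}\big].
\]
The right-hand side is the $k$th coordinate of a time-invariant function $m_i(x_t,p_{it})$. Thus $\E[R_{it}\mid h_{it}]=m_i(x_t,p_{it})$, and \eqref{eq:m2} says that $\E[m_i(x_t,p_{it})\mid x_t]=0$.

Theorem \ref{thm:inv}(a) now shows that (a) implies (c). Suppose (c) holds. In the construction for Theorem \ref{thm:inv}(b), let the state follow $f$, draw $\tau_t$ from $\phi(\cdot\mid x_t)$, and set $\varepsilon_{it}=m_i(x_t,\tau_{it})$. This environment has the form required in (b). Obedience is a stationary Markov profile. It is an equilibrium from every initial state, since each has positive probability, so it is Markov perfect. Hence (c) implies (b). Clearly (b) implies (a).

Finally, suppose $\phi(\cdot\mid x)$ is a product measure for every $x$. The constructed shocks are then independent given the state, and $m_i(x,p)-\nabla_pc_i^\theta(p,x)$ does not depend on $p$. By strict convexity, $m_i(x,\cdot)$ is a continuous injection on the compact set of observed efforts. Given $x_t$, observing $\tau_{it}$ is therefore equivalent to observing $\varepsilon_{it}$.
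\end{proof}

\subsection{Proof of Corollary \ref{cor:grid}}
\begin{proof}
Let $\kappa$ and $\kappa'$ be the processes that Theorem \ref{thm:id}(a) provides for $\theta$ and $\theta'$. With known costs, $R_{it}$ is the sum of an affine function of $\theta$ and an affine function of $\kappa$. Replacing $\kappa$ by $\kappa'$ changes each $\kappa_{it}(k)$ and each $\rho_{it}$ by at most $\omega$. By Lemma \ref{lem:path}, it changes $\E[R_{it}(k)\mid h_{it}]$ by at most
\[
\omega+\frac{2\delta\omega}{1-\delta}=\omega\,\frac{1+\delta}{1-\delta}.
\]
Subtracting the two sets of moment equations bounds the $\ell$th coordinate of $J(\theta-\theta')$ in absolute value by this number times $\E\sum_{i,t}\|Z_{it}^\ell\|_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entry}}
\begin{proof}
Fix firm $i$ and the rivals' equilibrium strategies. Write $o_t=(x^t,a^{t-1},\tau_i^t)$, $\nu_t=\nu_{it}$ and $\pi_t=u_i^{\theta_0}(1,a_{-i,t},x_t)+\varepsilon_{it}$.

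\emph{Step 1: beliefs do not depend on the firm's strategy or shifters.} Let $\E^*$ refer to play in which firm $i$'s actions are independent fair coin tosses. Under this law, the sequence $(\nu_t)$ is independent of all other variables. Fix uniformly bounded Borel versions $r_t(o_t)$ of $\E^*[\pi_t\mid o_t]$. Fix also regular conditional laws $\Gamma_t(\cdot\mid o_t,a_{it})$ of $o_{t+1}$.

For a strategy $\beta$ of firm $i$, let
\[
\Lambda_t=\prod_{s\le t}2\cdot\one\{a_{is}=\beta_s(o_s,\nu^s)\}.
\]
Compare the law under $\beta$ with the coin-toss law. On all variables through period $t$ other than $a_{it}$, its density is $\Lambda_{t-1}$, a function of $(o_t,\nu^{t-1})$. On all variables through $(x_{t+1},\varepsilon_{t+1},\tau_{t+1})$, its density is $\Lambda_t$, a function of $(o_t,a_{it},\nu^t)$. A density that is a function of the conditioning variables does not change conditional expectations. Under $\beta$, moreover, $a_{it}$ is a function of $(o_t,\nu^t)$. Hence, for every bounded Borel $\varphi$,
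\begin{equation}\label{eq:beliefs}
\E^\beta[\pi_t\mid o_t,\nu^t]=r_t(o_t),\qquad
\E^\beta[\varphi(o_{t+1})\mid o_t,\nu^t]=\Gamma_t\varphi(o_t,a_{it}),
\end{equation}
where $\Gamma_t\varphi$ denotes the integral of $\varphi$ under $\Gamma_t$.

\emph{Step 2: every best response is a threshold rule.} Let $\Psi(z)=\E(z-\nu_t)^+=\int_{-\infty}^zF$. Consider the equations
\begin{align*}
V_t(o)&=\delta\Gamma_tV_{t+1}(o,0)+\Psi(\nu_t^*(o)),\\
\nu_t^*(o)&=r_t(o)+\delta\big[\Gamma_tV_{t+1}(o,1)-\Gamma_tV_{t+1}(o,0)\big].
\end{align*}
The right-hand side of the first equals
\[
\int\max\big\{\delta\Gamma_tV_{t+1}(o,0),\ r_t(o)-z+\delta\Gamma_tV_{t+1}(o,1)\big\}\,dF(z).
\]
This defines a $\delta$-contraction on uniformly bounded sequences of Borel functions. So there is a uniformly bounded solution $V$, and the thresholds $\nu_t^*$ are uniformly bounded.

Write $V_t=V_t(o_t)$ and $\nu_t^*=\nu_t^*(o_t)$. By \eqref{eq:beliefs} and the independence of $\nu_t$ from $o_t$,
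\[
\E^\beta\big[a_{it}(\pi_t-\nu_t)+\delta V_{t+1}\big]
=\E^\beta[V_t]-\E^\beta\big[(\nu_t^*-\nu_t)^+-a_{it}(\nu_t^*-\nu_t)\big].
\]
Summing with weights $\delta^{t-1}$, the payoff of $\beta$ is
\[
\E[V_1]-\sum_t\delta^{t-1}\E^\beta\big[(\nu_t^*-\nu_t)^+-a_{it}(\nu_t^*-\nu_t)\big].
\]
The first term does not depend on $\beta$, each integrand in the sum is nonnegative, and ties have probability zero. Thus $\beta$ is a best response if and only if $a_{it}=\one\{\nu_t<\nu_t^*\}$ almost surely for every $t$. In particular, forcing bounds exist.

\emph{Step 3: the regression.} Work under the equilibrium law, with $\cF_t=\sigma(o_t,\nu^{t-1})$. The variable $\kappa_t$ vanishes when $\nu_t$ is outside a fixed compact interval, so it is uniformly bounded. Integrating over $\nu_t$,
\[
\E[\kappa_t\mid\cF_t]=\nu_t^*,\qquad
\E[F(\nu_t)\kappa_t\mid\cF_t]=\int_0^{\nu_t^*}F=\Psi(\nu_t^*)-\Psi(0).
\]
The weight $W_t(k)$ is a function of $(x_t,\nu_t)$ with mean one given $\cF_t$. Almost surely, $a_{it}=k$ where it is positive. So \eqref{eq:beliefs} gives
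\[
\E[W_t(k)V_{t+1}\mid\cF_t]=\Gamma_tV_{t+1}(o_t,k).
\]
Therefore $V_t-\Psi(0)/(1-\delta)$ solves the recursion in Lemma \ref{lem:path}, with $L_t=W_t(0)$ and $y_t=F(\nu_t)\kappa_t$. It thus equals $\E[Y_t\mid\cF_t]$. The constant cancels when multiplied by $W_t(1)-W_t(0)$ and averaged, so
\[
\E[D_{it}\mid\cF_t]=\nu_t^*-\delta\big[\Gamma_tV_{t+1}(o_t,1)-\Gamma_tV_{t+1}(o_t,0)\big]=r_t(o_t)=\E[\pi_t\mid\cF_t].
\]
Since $h_{it}$ is $\cF_t$-measurable, \eqref{eq:reg} follows.

\emph{Step 4: sharpness.} If $\theta\in\Theta_I$, apply \eqref{eq:reg} to the environment and equilibrium that support $\theta$. Together with \eqref{eq:iv}, it gives $\E[g_Z(\theta)]=0$ for all $Z\in\cZ$.

Conversely, let $\theta\in\Theta$ solve these equations. For each firm, let $e_{it}(o_t)$ be a uniformly bounded Borel version of
\[
\E^*\big[u_i^{\theta_0}(1,a_{-i,t},x_t)-u_i^\theta(1,a_{-i,t},x_t)\mid o_t\big].
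\]
Replace the shocks by $\varepsilon'_{it}=\varepsilon_{it}+e_{it}(o_t)$. The original shocks can be recovered from the new history, so this defines an environment. Under every strategy profile, it gives states, signals, shifters and actions the same law as before.

With parameter $\theta$ and shocks $\varepsilon'$, each firm has the same $r_t$ and $\Gamma_t$ as before. By Step 2, the original profile is still an equilibrium, and it generates the same data. By the argument of Step 1, $e_{it}$ is also the conditional expectation under the equilibrium law. Using \eqref{eq:reg},
\[
\E\sum_{i,t}Z_{it}\varepsilon'_{it}=\E\sum_{i,t}Z_{it}\big(D_{it}-u_i^\theta(1,a_{-i,t},x_t)\big)=0.
\]
So $\theta\in\Theta_I$. The last claim follows as in Theorem \ref{thm:id}(b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
In both models the weights, the instruments and the variables $\kappa_{it}$ are uniformly bounded. In the effort model, so are the coefficients of $\kappa_{it}$, $\rho_{it}$ and $u_{it}$ as affine functions of $\theta$.

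A product of $n$ consecutive weights $W_{ir}(0)$ has mean one. It vanishes unless the corresponding outcomes are all $0$, so by Assumption \ref{as:overlap} it is at most $C\eta^{-n}$. Its second moment is therefore at most $C\eta^{-n}$.

Collect in $\xi_s$ the terms dated $s$ in any one coefficient of the affine map $g$. The instruments involve finitely many dates, so
\[
\E|\xi_s|\le C\delta^s,\qquad\|\xi_s\|_2\le C\lambda^s,\qquad\lambda=\delta/\sqrt\eta.
\]
Hence each coefficient of the sample mean $\bar g^{(T)}$ differs from the corresponding coefficient of $\E g$, in $L^2$, by at most
\begin{equation}\label{eq:err}
C'\Big(\delta^T+M^{-1/2}\sum_{s\le T}\lambda^s\Big).
\end{equation}
In case (a) this tends to zero. In case (b), $\lambda>1$ and $\eta^{-T}\le M/\eta$, so \eqref{eq:err} is $O(\delta^T)=O(M^{-\alpha})$. In both cases the sample Jacobian $\hat J$ converges in probability to $J$. With probability tending to one,
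\[
\hat\theta-\theta_0=-\hat J^{-1}\bar g^{(T)}(\theta_0).
\]
Since $\E g(\theta_0)=0$, this proves (b).

In case (a), $\lambda<1$, so $g(\theta_0)\in L^2$. Let $\bar g$ be the sample mean of the untruncated $g$. Then $\sqrt M(\bar g^{(T)}(\theta_0)-\bar g(\theta_0))$ has mean $O(\sqrt M\delta^T)$ and standard deviation $O(\lambda^T)$. Both tend to zero, and the central limit theorem for $\bar g(\theta_0)$ gives the limit law. The coefficients of $g^{(T)}$ converge in $L^2$ to those of $g$, so their sample second moments converge in probability to the second moments of the coefficients of $g$. Together with $\hat\theta\to\theta_0$, this shows that the sample variance of $g^{(T)}(\hat\theta)$ is consistent for $\Omega$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Suppose two models give the sample laws at total variation distance at most $1/2$. Then, under one of them, any estimator errs by at least half the distance between their parameters with probability at least $1/4$. It suffices to construct one such pair for each term in the maximum. In each pair, the first model has no shocks and constant effort equal to $\theta$.

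\emph{The term $\delta^T$.} The first model has $\theta=\bar p/2$. Let $\gamma=(1-\delta)\bar p^2/128$ and $\theta'=\bar p/2-\gamma\delta^T$. Define a second data law by $p_t=\bar p/2$ for $t\le T$, by $p_t=\theta'$ for $t\ge T+2$, and by
\[
p_{T+1}=\theta'\pm\Big(2\gamma\sum_{s\le T}\delta^{s-1}a_s\Big)^{1/2}
\]
with an independent fair sign. The square root is at most $\bar p/8$, so all efforts lie in $[\bar p/4,\bar p]$.

Here $\kappa_t=p_t$ and $\rho_t=p_t^2/2$. The only random rent is $\rho_{T+1}$. Its mean given $a^T$ is $\theta'^2/2+\gamma\sum_{s\le T}\delta^{s-1}a_s$. For $t\le T$, therefore,
\[
\E R_t(\theta')=\bar p/2-\theta'-\delta^{T+1-t}\gamma\delta^{t-1}=0.
\]
For $t>T$, $\E R_t(\theta')=\E p_t-\theta'=0$. By Theorem \ref{thm:id}(b), some environment and equilibrium with parameter $\theta'$ generate this law and satisfy the restrictions. The two laws agree on the first $T$ periods, and $\theta-\theta'=\gamma\delta^T$.

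\emph{The term $(MT)^{-\alpha}$.} The first model has $\theta=\bar p$. Let $N$ be the least positive integer with $\eta^N\le\bar p/(4MT)$. In the second model the player observes a signal $n_t\in\{0,\dots,N\}$. After a success it moves to $0$. After a failure it moves from $n$ to $n^+=\min\{n+1,N\}$. Let $p(n)=\bar p$ for $n<N$ and $p(N)=\bar p/2$. Draw $n_1$ from the stationary law $\mu$ of the chain under this policy. Define
\[
V(n)=\frac{\bar p^2}{1-\delta}\Big(\frac12-\frac38\delta^{N-n}\Big),\qquad
b(n)=p(n)-\delta\big(V(0)-V(n^+)\big).
\]
Set $\theta'=\sum_n\mu(n)b(n)$ and $\varepsilon_t=b(n_t)-\theta'$.

Direct substitution gives $V(n)=p(n)^2/2+\delta V(n^+)$. The Bellman objective at $n$ is
\[
q\,b(n)-\frac{q^2}2+\delta qV(0)+\delta(1-q)V(n^+)=q\,p(n)-\frac{q^2}2+\delta V(n^+).
\]
It is maximized at $q=p(n)$, with value $V(n)$. So the policy is optimal, and stationarity gives $\E[\varepsilon_t]=0$ for every $t$.

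Since $V$ is decreasing and $n^+\ge1$, we have $V(0)-V(n^+)\ge V(0)-V(1)=\frac38\bar p^2\delta^{N-1}$. By the minimality of $N$,
\[
\theta-\theta'\ge\frac38\bar p^2\delta^N=\frac38\bar p^2(\eta^N)^\alpha\ge\frac38\bar p^2\Big(\frac{\eta\bar p}{4MT}\Big)^\alpha.
\]

The balance equations give $\mu(n)=\mu(0)\eta^n$ for $n<N$ and $\mu(N)\bar p/2=\mu(N-1)\eta$. Hence $\mu(N)\le2\eta^N/\bar p$. Generate the outcomes in the two models from the same uniform variables. The two samples then coincide unless $n_t=N$ in some market at some $t\le T$. That event has probability at most $MT\mu(N)\le1/2$, which bounds the total variation distance.
\end{proof}

\end{document}
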